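# Misguided Learning without a Stable Belief

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what becomes of an overconfident learner when no point belief can both justify his action and explain his results. In the model of Heidhues, Kőszegi and Strack (2018) with quadratic loss, this happens once overconfidence exceeds a threshold. The logic of self-defeating learning then suggests unbounded pessimism. We show that, with normal noise and a normal prior, the agent's belief instead splits between two opposite theories. If the excess overconfidence is below about 0.486 standard deviations of the noise, he settles on an arbitrary compromise. Between 0.486 and 0.778, he is close to one particular action almost all of the time, yet abandons it infinitely often. Above 0.778, he vacillates at a non-vanishing rate. In the last two regimes, his average action does not depend on his overconfidence, and higher stakes move it *toward* the optimum. The levels of confidence that minimize his worst-case long-run loss are exactly those between the two thresholds.

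## 1 Introduction

People who expect too much of themselves must explain a steady stream of disappointments. Heidhues, Kőszegi and Strack (2018, henceforth HKS) show that the search for an explanation can be self-defeating. An overconfident agent blames an external fundamental, adapts his action to this diagnosis, performs worse, and blames the fundamental more. The spiral ends at a *stable belief*, a point belief whose optimal action yields the output the agent expects. The assumptions of HKS guarantee that such a belief exists.

In this paper, we ask what happens when it does not. The question arises under the most familiar of loss functions, the quadratic, as soon as overconfidence or the stakes are high. Consider a policymaker who expects more from the right drug policy than any policy can deliver. Disappointed, he cracks down, and no crackdown is ever severe enough to end the disappointment. But he has a second explanation available: perhaps he is already far too harsh. He ends up confident that current policy is badly wrong, and unsure of the direction. We determine how he behaves in the long run.

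Section 2 sets up the model. Without a stable belief, *every* action is a Berk–Nash equilibrium, supported by a belief that mixes the two explanations. Equilibrium analysis therefore makes no prediction.

In Section 3, we show that learning nevertheless makes sharp predictions. The agent can remain undecided forever at any action that disappoints him only mildly (Proposition 1). Our main result identifies three regimes, separated by two universal constants: lasting indecision, rare upheavals, and permanent vacillation (Theorem 1). In the last two, the average action converges to the least disappointing one. This reverses two lessons of HKS: higher stakes reduce the agent's bias, and his loss is smaller than his overconfidence (Proposition 2). It also implies that a specific range of overconfidence protects him better than realism does (Proposition 3).

Section 4 outlines the proof, Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix.

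## 2 Learning Environment

### 2.1 Setup

In period $t=1,2,\dots$, the agent chooses $e_t\in\mathbb R$ and observes $q_t=Q(e_t,A,\Phi)+\epsilon_t$, where

$$Q(e,a,\phi)=a+\phi-k(e-\phi)^2 .$$

Here $A$ is his ability, $\Phi$ is the fundamental, $k>0$ measures the stakes, and the $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. The agent is certain that his ability is $\tilde a=A+\Delta$. He has a non-degenerate normal prior on the fundamental, updates by Bayes' rule, and maximizes current expected output. Thus $e_t$ is his current mean belief. All probabilities are objective and are computed for an arbitrary fixed $\Phi$.

This is the loss-function specification of HKS (their Example 1; we use the numbering of the April 2017 version) with one change. They bound the slope of the loss below one, which makes output increasing in $\phi$ and ensures a stable belief. The quadratic loss violates that bound.

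### 2.2 Preliminaries

The *surprise function* of HKS is the average surprise of an agent who is sure of $\phi$ and acts accordingly:

$$\Gamma(\phi)=Q(\phi,A,\Phi)-Q(\phi,\tilde a,\phi)=-D-k(\phi-e^\circ)^2,$$

where

$$D=\Delta-\frac1{4k},\qquad e^\circ=\Phi-\frac1{2k}.$$

Stable beliefs are the roots of $\Gamma$, so there is none if and only if $D>0$. In that case $D$ is the disappointment that the agent cannot avoid, and $e^\circ$ is the least disappointing action.

If $\Gamma(e)<0$, exactly two fundamentals explain average output at $e$:

$$\phi^\pm(e)=e+\frac1{2k}\pm\sqrt{\frac1{4k^2}-\frac{\Gamma(e)}k}.$$

We call them the agent's two *theories*. Since $\phi^-(e)<e<\phi^+(e)$, a unique distribution $\pi_e$ on them has mean $e$. Its variance is $|\Gamma(e)|/k$. Under $\pi_e$, the action $e$ is optimal and the distribution of output is predicted correctly. Hence $(e,\pi_e)$ is a Berk–Nash equilibrium (Esponda and Pouzo, 2016). When $D>0$, this holds for every $e$.

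Our results involve two constants. Let $Z$ be standard normal.

**Lemma 1.** *There are constants $0<\gamma_1<\gamma_2<2$ such that, for all $v>0$,*

*(i) $\mathbb E|1+2vZ|^{1/2}-1$ has the sign of $v-\gamma_1$; and*

*(ii) $\mathbb E\log|1+2vZ|$ has the sign of $v-\gamma_2$.*

Numerically, $\gamma_1\approx0.486$ and $\gamma_2\approx0.778$. The proofs do not use these approximations.

## 3 Main Mechanism and Economic Implications

### 3.1 Lasting Indecision

We begin with an informal account. Suppose that the agent has long taken actions near $e$ and holds a belief near $\pi_e$. Repeating $e$ cannot separate his theories. A deviation of size $\delta$ produces evidence proportional to $\delta$, and he responds in proportion to the variance of his belief. To first order, his next deviation is

$$\delta\Big(1+\frac{2|\Gamma(e)|}{\sigma}Z\Big). \tag{1}$$

Greater disappointment requires theories that are further apart, and so makes him react more strongly. If disappointment is mild, deviations die out before he can learn from them.

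**Proposition 1.** *Let $\Delta\in\mathbb R$ be arbitrary, and suppose that $-\gamma_1\sigma<\Gamma(e)<0$. For every neighborhood of $e$, the agent's action converges to a point in that neighborhood with positive probability.*

### 3.2 Three Regimes

Equation (1) suggests that the threshold should be $\gamma_2$, since deviations typically shrink when the multiplier has a negative expected logarithm. But the agent also keeps revising the location of his two theories. After the linear effect of these revisions is netted out, they leave a disturbance of order $t^{-2}$ in period $t$. A run of large multipliers magnifies this disturbance to order one with probability roughly $t^{-2p}$, where $p>0$ is the order at which the multiplier's absolute moment equals one. These probabilities are summable when $p>1/2$, which explains $\gamma_1$.

If the agent keeps moving, he learns the slope of output with respect to his action. This favors whichever theory is closer to the truth. The theories are centered $1/(2k)$ above his average action, so both survive only if that average is $e^\circ$.

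To state the result, define the average action and the *volatility* by

$$\bar e_t=\frac1t\sum_{s\le t}e_s,\qquad W_t=\frac kt\sum_{s\le t}(e_s-e^\circ)^2 .$$

**Theorem 1.** *Suppose that there is no stable belief $(D>0)$. The following hold almost surely.*

*(i) (Indecision.) If $D<\gamma_1\sigma$, then $e_t$ converges to a random limit $e_\infty$, and beliefs converge weakly to $\pi_{e_\infty}$. The support of $e_\infty$ is the interval $\{e:\Gamma(e)\ge-\gamma_1\sigma\}$.*

*(ii) (Rare upheavals.) If $\gamma_1\sigma\le D\le\gamma_2\sigma$, then $\bar e_t\to e^\circ$ and $W_t\to0$. If also $D>\gamma_1\sigma$, the action does not converge: its limit points fill the interval $[\Phi-\sqrt{\Delta/k},\,\Phi+\sqrt{\Delta/k}]$.*

*(iii) (Vacillation.) If $D>\gamma_2\sigma$, then $\bar e_t\to e^\circ$ and*

$$0<\liminf_{t\to\infty} W_t\le\limsup_{t\to\infty} W_t\le D/3 .$$

In the second regime, the policymaker of the Introduction looks settled in all but a vanishing fraction of periods. Yet he infinitely often becomes nearly sure that policy should be much harsher, and infinitely often that it should be much softer.

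The regimes do not depend on the prior. They do depend on $\sigma$, although the set of equilibria does not. More precise feedback moves the agent from indecision toward vacillation.

### 3.3 The Effect of Higher Stakes

HKS show that a steeper loss pushes the stable belief further from the truth (their Proposition 3), and that the resulting loss can be an arbitrarily large multiple of $\Delta$. Theorem 1 implies the opposite once $D\ge\gamma_1\sigma$. The bias of the average action is then $1/(2k)$, which falls with the stakes and does not depend on $\Delta$. The average loss

$$\mathcal L_t=\frac kt\sum_{s\le t}(e_s-\Phi)^2$$

is also tightly bounded.

**Proposition 2.** *If $D\ge\gamma_1\sigma$, then almost surely*

$$\limsup_{t\to\infty}\mathcal L_t\le\frac\Delta3+\frac1{6k}<\Delta .$$

*The first bound is attained as noise vanishes: for fixed $k$ and $\Delta$ with $D>0$ and any $\iota>0$, if $\sigma$ is small enough then $\liminf_t\mathcal L_t\ge\Delta/3+1/(6k)-\iota$ almost surely.*

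In the small-noise limit, therefore, making every mistake more costly lowers the agent's total loss. With a steep loss, even a modest error in either direction can explain his results, so he has less need to believe that the fundamental is bad.

### 3.4 The Safest Level of Confidence

Proposition 1 applies to realistic and underconfident agents as well. They too can get stuck at a poor action, because it does not disappoint them enough. Define the *worst-case long-run loss* as the essential supremum of $\limsup_t\mathcal L_t$.

**Proposition 3.** *Over all $\Delta\in\mathbb R$, the worst-case long-run loss has minimum $1/(4k)$. The minimum is attained if and only if*

$$\frac1{4k}+\gamma_1\sigma\le\Delta\le\frac1{4k}+\gamma_2\sigma .$$

*For a realistic agent, the worst-case long-run loss exceeds $\gamma_1\sigma$.*

When the stakes are high, an agent who overrates himself by between a half and three quarters of a standard deviation therefore comes close to the first best almost surely. He is too dissatisfied to accept a bad compromise, but calm enough to stay near a good one. The comparison concerns worst cases, and we make no claim about expected losses.

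## 4 Convergence and Non-Convergence

The contraction argument of HKS requires beliefs to be monotone in output, which fails here. We proceed in six steps.

*Step 1.* We show that the average action converges. Periods in which the agent has little information about the slope move it by a finite total amount. A Lyapunov function controls the other periods.

*Step 2.* We find a coordinate in which (1) holds up to a disturbance of exact order $t^{-2}$.

*Step 3.* We show that mildly disappointing actions can be reached and can trap the agent.

*Step 4.* We rule out all other limits of the action, and show that a non-convergent action must average to $e^\circ$.

*Step 5.* We show that volatility vanishes if and only if $D\le\gamma_2\sigma$, and assemble Theorem 1.

*Step 6.* We compute the loss. With little noise, the agent is almost always nearly sure of one theory or the other, and this pins down volatility.

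## 5 Related Literature

### 5.1 Overconfidence

HKS conclude with an informal discussion of an observer who keeps shifting toward the theory of the party out of power. Our agent faces a similar choice, but he holds power himself, and both theories emerge from a single normal prior.

The idea that dissatisfaction promotes search appears in Gilboa and Schmeidler (1996), where ambitious aspirations lead to optimal choice, and in Hestermann and Le Yaouanq (2021), where overconfident agents change environments. Our agent never experiments on purpose, and Proposition 3 identifies exactly how much dissatisfaction serves him best.

### 5.2 Learning with Endogenous Actions

Heidhues, Kőszegi and Strack (2021) prove convergence when the posterior has a one-dimensional summary, which ours does not. Nyarko (1991) and Fudenberg, Romanyuk and Strack (2017) show that misspecified learners can cycle. Esponda, Pouzo and Yamamoto (2021) describe action frequencies by a differential inclusion, and our Step 1 follows their idea of tracking the distribution of past actions. Fudenberg, Lanzani and Strack (2021) refine Berk–Nash equilibrium as a description of limit actions. The last two papers assume finitely many actions. Their criteria also cannot separate our regimes, since every constant action is self-confirming and the best-fitting fundamentals do not depend on $\sigma$.

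Incomplete learning at an action that confounds two hypotheses goes back to McLennan (1984); see also Harrison, Keskin and Zeevi (2012). The closest work is by Kaji, Kandori and Yamamoto (2026a,b). In a correctly specified linear regression, they show that the gap between the current and the average action evolves multiplicatively and contracts once beliefs are precise, so that learning is generically incomplete. Proposition 1 rests on the same kind of contraction, in the same variable. In our model, disappointment keeps beliefs from becoming precise at a constant action, so the contraction can fail. We locate the failure exactly and determine what happens beyond it.

The link between moments of random multipliers and tail probabilities is due to Kesten (1973). Quiet spells broken by bursts are known in physics as on-off intermittency (Platt, Spiegel and Tresser, 1993).

## 6 Conclusion

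In the quadratic-normal model, misguided learning without a stable belief produces a bounded bias and, for enough overconfidence, permanent instability. Our analysis leaves three questions open: whether the action converges at the single value $D=\gamma_1\sigma$, whether $W_t$ converges in the third regime, and the complete list of outcomes when $D\le0$. The constants are derived for a myopic agent with quadratic loss and normal noise, and we do not claim that they extend further.

## A Proofs

### A.1 Auxiliary Results

**Proof of Lemma 1.** Both expressions have the form $\mathbb E g(2v|Z|)$, with

$$g(u)=\tfrac12\big(|1+u|^{1/2}+|1-u|^{1/2}\big)-1\qquad\text{or}\qquad g(u)=\tfrac12\log|1-u^2|.$$

Each $g$ is negative on $(0,1]$ and increases to infinity on $(1,\infty)$, so it changes sign once. For $v'>v$, the density ratio of $v'|Z|$ to $v|Z|$ is strictly increasing. Hence, if the expectation is non-negative at $v$, it is positive at $v'$. The expectation is continuous in $v$ and positive for large $v$. It is negative for small $v$, because $g(0)=g'(0)=0>g''(0)$. This gives $\gamma_1$ and $\gamma_2$.

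Jensen's inequality gives $\gamma_1<\gamma_2$. Finally, $|\alpha+\kappa Z|$ is stochastically increasing in $|\alpha|$, so $\mathbb E\log|1+4Z|\ge\log4+\mathbb E\log|Z|>0$. Thus $\gamma_2<2$. $\square$

**Units.** Measure output in units of $\sigma$. Measure actions and fundamentals from $\Phi$, in units of $\sqrt{\sigma/k}$. Then $\sigma=1$, $\Phi=0$, and up to a constant

$$Q=a+2b\phi-(e-\phi)^2,$$

where $b>0$ is $(4k\sigma)^{-1/2}$ in the original units. Now $D=\Delta-b^2$ and $e^\circ=-b$. Put $x_t=e_t+b$, so that $\Gamma(e_t)=-D-x_t^2$. Write the prior as $N(\mu,1/\tau)$.

**Martingale bounds.** Let $\mathbb E_t$ condition on $\epsilon_1,\dots,\epsilon_t$. For an adapted process $U$ with finite conditional variances, let $\langle U\rangle_t=\sum_{s<t}\operatorname{Var}_sU_{s+1}$. Almost surely,

$$\sum_{s<t}(U_{s+1}-\mathbb E_sU_{s+1})=O\big((1+\langle U\rangle_t)^{2/3}\big). \tag{2}$$

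Indeed, dividing the $s$-th term by $(1+\langle U\rangle_{s+1})^{2/3}$ gives an $L^2$-bounded martingale, and summation by parts yields (2). Call $\mathbb E_tU_{t+1}-U_t$ the *drift* of $U$. On paths where $U_t=o(t)$ and $\operatorname{Var}_tU_{t+1}=O(\log^4t)$, it follows that

$$\max_{s\le t}\Big|\sum_{j=s}^{t-1}(\mathbb E_jU_{j+1}-U_j)\Big|=o(t). \tag{3}$$

We apply these facts to processes with rational parameters. One null set therefore suffices, and the parameters may be chosen path by path. The letters $C$ and $h$ denote large and small positive constants that may change from line to line.

**The posterior.** Let $m_t$ and $\bar\epsilon_t$ be the averages of $x_s$ and $\epsilon_s$ over $s\le t$. Define

$$J_t=\frac\tau4+\sum_{s\le t}(x_s-m_t)^2,\qquad V_t=\frac{J_t}t,\qquad N_t=\sum_{s\le t}(x_s-m_t)\epsilon_s ,$$

and put $\delta_t=x_{t+1}-m_t$ and $\theta_t=t/(t+1)$. The usual updating formulas are

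$$m_{t+1}=m_t+\frac{\delta_t}{t+1},\qquad J_{t+1}=J_t+\theta_t\delta_t^2,\qquad N_{t+1}=N_t+\theta_t\delta_t(\epsilon_{t+1}-\bar\epsilon_t). \tag{4}$$

**Lemma 2.** *After period $t$, the posterior density of $\psi=\phi-m_t$ is proportional to*

$$\exp\big(-\tfrac t2(\psi^2-R_t)^2+c_t\psi\big),$$

*where*

$$R_t=\Delta+m_t^2-2V_t-\bar\epsilon_t,\qquad c_t=-4m_tJ_t+2N_t+\tau\mu . \tag{5}$$

*With $\eta_{t+1}=\epsilon_{t+1}-\bar\epsilon_t-2V_t-2m_t\delta_t-\delta_t^2$, we have*

$$R_{t+1}=R_t-\frac{\eta_{t+1}+3\theta_t\delta_t^2}{t+1},\qquad c_{t+1}=c_t+2\theta_t\delta_t\Big(\eta_{t+1}+\frac{t-1}{t+1}\delta_t^2\Big). \tag{6}$$

**Proof.** The agent observes $y_s=\tilde a+2be_s+b^2-q_s=\Delta+x_s^2-\epsilon_s$, and believes that $y_s$ is $N((\phi-x_s)^2,1)$. Let $d_s=x_s-m_t$. Since $\sum_sd_s=0$, his log density is, up to a constant,

$$-\frac t2\psi^4+\Big[\sum_{s\le t}(y_s-3d_s^2)-\frac\tau2\Big]\psi^2+\Big[2\sum_{s\le t}d_s(d_s^2-y_s)+\tau(\mu-m_t)\Big]\psi .$$

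Substituting for $y_s$ gives (5). Then (4) gives (6). $\square$

Let $F_t(R,c)$ be the mean of $\psi$ under this density with parameters $(R,c)$. It is increasing in $c$, and

$$\delta_t=b+F_t(R_t,c_t).$$

Let $\xi(R,w)\ge0$ be the largest root of $2\xi(\xi^2-R)=|w|$. Note that $\xi^2\ge R$.

**Lemma 3.** *(i) The function $\xi$ is continuous. With $\xi=\xi(R,c/t)$, uniformly in $R$ and $c$, the mean of $\big||\psi|-\xi\big|$ is $O(t^{-1/4})$, and*

$$F_t(R,c)=\xi\tanh(c\xi)+O(t^{-1/4}).$$

*(ii) Uniformly on compact subsets of $(0,\infty)\times\mathbb R$, we have $F_t=f_0+f_1/t+O(t^{-2})$, where $f_0(R,c)=\sqrt R\tanh(c\sqrt R)$ and $f_1$ is smooth.*

**Proof.** (i) Let $g(s)=\frac12(s^2-R)^2-|c|s/t$. For $u\ge-\xi$,

$$H(u):=g(\xi+u)-g(\xi)=u^2\big[\tfrac12(2\xi+u)^2+\xi^2-R\big].$$

So $\xi$ is the unique minimizer of $g$ on $[0,\infty)$, which implies continuity. Moreover, $H(-u)\ge H(u/3)$ for $0\le u\le\xi$, and $H(u)-u^4/2$ is non-decreasing for $u\ge0$. The density of $|\psi|$ is proportional to $e^{-tg(s)}(1+e^{-2|c|s})$. The mean of $\big||\psi|-\xi\big|$ is therefore at most

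$$20\,\frac{\int_0^\infty ue^{-tH(u)}du}{\int_0^\infty e^{-tH(u)}du}\le20\,\frac{\int_0^\infty ue^{-tu^4/2}du}{\int_0^\infty e^{-tu^4/2}du}=Ct^{-1/4}.$$

Finally, $F_t$ is the mean of $|\psi|\tanh(c|\psi|)$, and $s\mapsto s\tanh(cs)$ is 2-Lipschitz for every $c$.

(ii) Substituting $w=\psi^2$ gives

$$F_t=\frac{\int_0^\infty\sinh(c\sqrt w)\,e^{-t(w-R)^2/2}dw}{\int_0^\infty w^{-1/2}\cosh(c\sqrt w)\,e^{-t(w-R)^2/2}dw}.$$

The region $|w-R|>R/2$ contributes exponentially little. On the rest, expand the factors multiplying the normal kernel around $R$, with a fourth-order remainder. The odd terms integrate to zero. $\square$

### A.2 Main Results

#### Step 1: The Average Action Converges

**Lemma 4.** *Let $D>0$. Almost surely, $m_t$ converges to a finite limit $m_\infty$, and $c_t=o(t)$. Either $V_t\to0$, or else $m_\infty=0$, $R_t>0$ from some date $t_0$ on, and*

$$V_t=\frac D3-\frac1{t^3}\sum_{t_0\le s<t}s^2P_s+o(1),\qquad\text{where }P_s=\frac{R_s}{\cosh^2(c_s\sqrt{R_s})}. \tag{7}$$

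*In both cases, $\limsup V_t\le D/3$ and $\liminf R_t\ge b^2+D/3$.*

**Proof.** *Preliminary bounds.* Write $c_t=-4J_t(m_t-\hat\Phi_t)$, where $\hat\Phi_t=(2N_t+\tau\mu)/(4J_t)$. By (2), (4), the Cauchy–Schwarz inequality, and $\bar\epsilon_t^2=O(t^{-1}\log t)$,

$$N_t=O\big(J_t^{2/3}+J_t^{1/2}\log t\big).$$

Call date $t$ *informed* if $J_t\ge\sqrt t$. Along informed dates $\hat\Phi_t\to0$, and along the other dates $V_t\hat\Phi_t\to0$. Hence

$$|c_t|/t=4V_t|m_t|+o(1+V_t). \tag{8}$$

Let $\xi_t=\xi(R_t,c_t/t)$, and note that

$$2s(s^2-R_t)=2s(s^2-m_t^2-\Delta+\bar\epsilon_t)+4V_ts .$$

For large $t$, this exceeds $|c_t|/t$ whenever $s\ge|m_t|+\sqrt{\Delta+2}$. It is at most $|c_t|/t$ at $s=(|m_t|-|\hat\Phi_t|)^+$. Thus

$$|m_t|-|\hat\Phi_t|\le\xi_t\le|m_t|+\sqrt{\Delta+2}, \tag{9}$$

and $|\delta_t|\le C(1+|m_t|)$ by Lemma 3(i).

Fix $\iota>0$. Along informed dates with $|m_t|\ge\iota$, we have $|c_t|\to\infty$, and $c_t$ eventually has the sign of $-m_t$. Since $\xi(1-\tanh(|c|\xi))\le1/|c|$, along these dates

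$$\delta_t=b-\operatorname{sgn}(m_t)\xi_t+o(1). \tag{10}$$

*Boundedness.* Let $T$ be the last uninformed date in $[2^j,2^{j+1})$, if there is one. Then $\sum_{t<T}\delta_t^2\le2J_T\le C2^{j/2}$, so $\sum_{2^j\le t<T}|\delta_t|/t\le C2^{-j/4}$ by Cauchy–Schwarz. Using $|\delta_T|\le C(1+|m_T|)$ for the last term, we obtain

$$\sum_{t\text{ uninformed}}\frac{|m_{t+1}-m_t|}{1+|m_t|}<\infty .$$

By (9) and (10), $\max\{|m_t|,b+2\}$ does not increase at large informed dates. It follows that $m_t$ is bounded. So are $\delta_t$ and $V_t$, and the increments of $m_t$ at uninformed dates are absolutely summable.

*Case 1: the sum of $1/t$ over informed dates is finite.* Then $m_t$ converges. Also $V_t\to0$, because $V_t\ge\iota$ at a large date $t$ makes all dates in $[t,2t]$ informed.

*Case 2: the sum is infinite.* By (10), $m_t$ rises by at least $b/(2t)$ at large informed dates with $m_t\le-\iota$. Its increments vanish, and are summable over uninformed dates. Hence $\liminf m_t\ge0$.

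We claim that $\liminf\xi_t>b$. Put $\hat\xi(m,V)=\xi(\Delta+m^2-2V,4Vm)$, so that $\xi_t=\hat\xi(m_t,V_t)+o(1)$. Define

$$G(m,V)=b(D+m^2)-2V(b-m).$$

For $m,V\ge0$, the function $s\mapsto s^2-(\Delta+m^2-2V)-2Vm/s$ is strictly increasing on $(0,\infty)$ and equals $-G/b$ at $s=b$. So $G$ has the sign of $\hat\xi-b$. By (4), $(t+1)$ times the increment of $G(m_t,V_t)$ equals $\dot G(m_t,V_t,\delta_t)+o(1)$, where

$$\dot G(m,V,\delta)=2(bm+V)\delta+2(b-m)(V-\delta^2).$$

Suppose that $m\ge0$ and $G\le0$. Then $u:=b-m>0$ and $V\ge D/2$. Also $m\le\hat\xi\le b$, where the first inequality follows as in (9). We make two observations.

- If $\delta=b-\hat\xi$, then $0\le\delta\le u\le b$ and $2V\ge D+b^2-\hat\xi^2\ge D+b\delta$. Therefore $\dot G\ge(D+b\delta)(\delta+u)-2u\delta^2\ge Du>0$.
- If $m=0$ and $|\delta-b|\le\hat\xi$, then $0\le\delta\le2b$. Therefore $\dot G+4b^2\delta=2V(\delta+b)+2b\delta(2b-\delta)>0$.

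The path stays in a compact set. On that set there is thus an $\iota>0$ such that, whenever $G\le\iota$ and $m\ge-\iota$:

- $V\ge D/4$;
- $\dot G+4b^2w\delta\ge\iota$ if $m\ge0$, $\delta=b-\hat\xi$ and $w\in[0,1]$;
- $\dot G+4b^2\delta\ge\iota$ if $|m|\le\iota$ and $|\delta-b|\le\hat\xi$.

Choose a smooth $\chi$ with $0\le\chi'\le1$, $\chi'=1$ near zero, and $4b^2|\chi|\le\iota/4$. Set $H_t=G(m_t,V_t)+4b^2\chi(m_t)$. A large date with $H_t\le3\iota/4$ is informed, and satisfies

$$(t+1)(H_{t+1}-H_t)\ge\iota-o(1).$$

Here we use $|\delta_t-b|\le\xi_t+o(1)$ when $m_t$ is near zero, and (10) otherwise. Hence $\liminf H_t\ge3\iota/4$ and $\liminf G(m_t,V_t)\ge\iota/2$, which proves the claim.

By the claim and (10), for each $\iota>0$ the average $m_t$ falls by at least $h/t$ at large informed dates with $m_t\ge\iota$. So $m_t\to0$. Then $c_t=o(t)$ by (8), $\liminf R_t>b^2$, and $\delta_t=b+f_0(R_t,c_t)+o(1)$. Consequently

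$$\delta_t^2-2b\delta_t=D-2V_t-P_t+o(1).$$

For $\Lambda_t=V_t-2bm_t$, equation (4) now gives

$$(t+1)^3\Lambda_{t+1}-t^3\Lambda_t=t^2\big(D-P_t+o(1)\big).$$

Summing yields (7). The remaining statements follow in both cases from (5) and (8). $\square$

#### Step 2: Local Dynamics

In this step and the next, $\Delta$ is arbitrary. For $R>b^2$, the equation $f_0(R,c)=-b$ has the solution

$$c^0(R)=-\frac{\operatorname{artanh}(b/\sqrt R)}{\sqrt R}=-\sum_{j\ge0}\frac{b^{2j+1}}{(2j+1)R^{j+1}}.$$

Thus $(c^0)'>0>(c^0)''$. Also $\partial_cf_0(R,c^0(R))=R-b^2$. Put

$$c^1(R)=-\frac{f_1(R,c^0(R))+\frac12(c^0)'(R)}{R-b^2}.$$

Fix an integer $n$. Call date $t$ *regular* if $b^2+1/n\le R_t\le n$ and each of $|m_t|$, $V_t$, $|\bar\epsilon_t|$ and $|c_t|/t$ is at most $n$. Extend $c^0$ and $c^1$ from a neighborhood of $[b^2+1/n,n]$ to smooth, compactly supported functions on $\mathbb R$. Define

$$\zeta_t=c_t-c^0(R_t)-\frac{c^1(R_t)}t,\qquad u_t=\min\{|\zeta_t|,1\},\qquad v_t=R_t-b^2 .$$

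If $D>0$, Lemma 4 shows that almost every path is eventually regular for some $n$. A single $n$ works on the event $\{m_\infty=0\}$.

**Lemma 5.** *At regular dates, writing $\epsilon=\epsilon_{t+1}$, the following hold with constants that depend only on $n$ and $b$.*

*(a) $\operatorname{sgn}(\zeta_t)\delta_t\ge hu_t-C/t$ and $|\delta_t|\le C(u_t+1/t)$.*

*(b) $\zeta_{t+1}=\zeta^*_{t+1}+O((1+|\epsilon|)/t)$, where*

$$\zeta^*_{t+1}=\zeta_t+2\delta_t(\epsilon-\bar\epsilon_t-2V_t-2m_t\delta_t).$$

*(c) If $|\zeta_t|\le1$, then*

$$\zeta_{t+1}=\zeta_t(\alpha_t+\kappa_t\epsilon)+\omega_{t+1}/t^2,$$

*where $\alpha_t$ and $\kappa_t$ are known at date $t$, and*

$$\alpha_t=1-2v_t(2V_t+\bar\epsilon_t)+O(|\zeta_t|+1/t),\qquad\kappa_t=2v_t+O(|\zeta_t|+1/t),$$

$$|\omega_{t+1}|\le C(1+\epsilon^2),\qquad\omega_{t+1}=-\tfrac12(c^0)''(R_t)\,\epsilon^2+O(1+|\epsilon|+|\epsilon|^3/t).$$

**Proof.** (a) For $|\zeta_t|\le1$, use Lemma 3(ii) and $\partial_cf_0>0$. For $|\zeta_t|>1$, use in addition that $F_t$ is increasing in $c$, and that $\delta_t$ is bounded by Lemma 3(i).

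(b) This follows from (6), since $c^0$ and $c^1$ are bounded and Lipschitz.

(c) Lemma 3(ii) and the choice of $c^1$ give

$$2\delta_t+(c^0)'(R_t)/t=2v_t\zeta_t+O(\zeta_t^2+t^{-2}).$$

By (6) and Taylor's theorem,

$$\zeta_{t+1}-\zeta_t=\theta_t\Big(2\delta_t+\frac{(c^0)'(R_t)}t\Big)\eta_{t+1}+O(\delta_t^2)-\mathcal R+O\Big(\frac{1+|\epsilon|}{t^2}\Big).$$

The $O(\delta_t^2)$ term is known at date $t$. The Taylor remainder $\mathcal R$ of $c^0$ is $O((R_{t+1}-R_t)^2)$, and also equals

$$\tfrac12(c^0)''(R_t)(R_{t+1}-R_t)^2+O(|R_{t+1}-R_t|^3).$$

Every term of order $\zeta_t^2+t^{-2}$ that is known at date $t$ splits into two such terms, of the forms $\zeta_t\cdot O(|\zeta_t|)$ and $O(t^{-2})$. Substituting for $\eta_{t+1}$ and collecting terms gives (c). $\square$

The disturbance in (c) keeps $\zeta_t$ from staying far below $t^{-2}$. For $K\ge1$, let

$$X_t=\max\{|\zeta_t|,K/t^2\}.$$

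At large regular dates with $|\zeta_t|\le1$,

$$Y_{t+1}X_t\le X_{t+1}\le C(1+\epsilon^2)X_t, \tag{11}$$

where $C$ does not depend on $K$ and, for a suitable constant $z_K$,

$$Y_{t+1}=\begin{cases}\dfrac{|\alpha_t+\kappa_t\epsilon|}{1+C(1+\epsilon^2)/K}&\text{if }|\zeta_t|\ge K/t^2,\\[2ex]\theta_t^2\big(1+\mathbf 1\{z_K\le\epsilon\le z_K+1\}\big)&\text{otherwise.}\end{cases}$$

The upper bound is immediate from (c). In the first case, the lower bound follows from $|\zeta_t||\alpha_t+\kappa_t\epsilon|\le X_{t+1}+|\omega_{t+1}|/t^2$ and $t^{-2}\le4X_{t+1}/K$. In the second case, $X_{t+1}\ge\theta_t^2X_t$ always holds. Moreover, (c) and $(c^0)''<0$ give

$$t^2\zeta_{t+1}\ge h\epsilon^2-CK(1+|\epsilon|)-C|\epsilon|^3/t .$$

This exceeds $2K$ on $[z_K,z_K+1]$ if $z_K$, and then $t$, are large.

#### Step 3: Mildly Disappointing Actions Are Traps

Fix $m^*$ with $0<v^*:=D+(m^*)^2<\gamma_1$, and let $R^*=b^2+v^*$. Take $n$ large, and define

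$$d_t=\max\{|m_t-m^*|,\,V_t,\,|\bar\epsilon_t|,\,|\zeta_t|\}.$$

Large dates with small $d_t$ are regular.

**Lemma 6.** *For every small $\iota>0$ there is an $\iota'>0$ with the following property. If $T\ge1/\iota'$ and $d_T\le\iota'$, then with conditional probability at least $1/2$, $x_t$ converges to a point within $\iota$ of $m^*$.*

**Proof.** By Lemma 1 and continuity, there is a $p\in(1/2,1)$ with $\mathbb E|1+2v^*Z|^p<1$. For small $\iota$, large $t$, and $d_t\le\iota$, Lemma 5(c) gives

$$\mathbb E_t|\zeta_{t+1}|^p\le(1-h)|\zeta_t|^p+Ct^{-2p}.$$

Let $T'\le\infty$ be the first date after $T$ with $d_t>\iota$. Let $\Sigma=\sum_{T\le t\le T'}|\zeta_t|^p$. Summing the inequality gives

$$\mathbb E_T\Sigma\le C\big(|\zeta_T|^p+T^{1-2p}\big).$$

Now use Markov's inequality and the strong law of large numbers. If $\iota'$ is small, then with conditional probability at least $1/2$, both $\Sigma$ and $\sup_{t\ge T}|\bar\epsilon_t|$ are as small as we wish. On that event, Lemma 5(a) gives, for $T\le t\le T'$,

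$$|m_t-m_T|\le C(\Sigma+1/T),\qquad V_t\le V_T+C(\Sigma+1/T)^2 .$$

So $T'=\infty$. Moreover $\delta_t\to0$ and $\sum_t|\delta_t|/t<\infty$. Hence $x_{t+1}=m_t+\delta_t$ converges to a point within $\iota$ of $m^*$. $\square$

**Proof of Proposition 1.** The action $e$ corresponds to $m^*=e+b$. Initially $m_1=\mu+b$ and $c_1=-\tau b$. After perturbing $m^*$ slightly, we may assume that $m^*\ne m_1$ and $c^0(R^*)\ne c_1$.

The variable $d_T$ is continuous in $(\epsilon_1,\dots,\epsilon_T)$, which has full support. By Lemma 6, it therefore suffices to exhibit one sequence of shocks with $T$ arbitrarily large and $d_T$ arbitrarily small.

*Waiting.* The first shock can give $R_1$ any value. If $\delta_t=0$, then $m$, $J$ and $c$ do not change, and the next shock can give $R_{t+1}$ any value. The function $F_t(R,c_1)$ is continuous in $R$, tends to $0$ as $R\to-\infty$, and tends to $-\infty$ as $R\to\infty$. So we can keep $\delta_t=0$ before any given date $T_0$, and then set $R_{T_0}=R^*$. For large $T_0$, Lemma 3(ii) shows that $|\delta_{T_0}|$ is bounded and bounded away from zero.

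*Moving.* Take a small $\nu$ with the sign of $m^*-m_1$, and take $T_0\ge|\nu|^{-3}$. For $t\ge T_0$, choose the shock so that

$$c_{t+1}=c^0(R_t)+\nu .$$

By (6), the first such step needs a bounded $\eta$. It changes $R$ and $m$ by $O(1/T_0)$, and $J$ by $O(1)$.

Suppose inductively that $R_t$ is near $R^*$ and $R_t-R_{t-1}=O(1/t)$. Then $\zeta_t=\nu+O(1/t)$, so $h\le\delta_t/\nu\le C$ by Lemma 3(ii). The required change in $c$ is $O(1/t)$, so

$$\eta_{t+1}=O\big(1/(t|\nu|)\big)+O(\nu^2)=O(\nu^2).$$

Hence

$$|R_{t+1}-R_t|\le C\nu^2/t\le C|\nu|\,|m_{t+1}-m_t| .$$

Thus $m_t$ moves monotonically toward $m^*$, by at least $h|\nu|/t$ per period, while $R_t$ stays within $O(|\nu|)$ of $R^*$. For small $\nu$, the induction continues until the date $T$ at which $m_t$ passes $m^*$. At that date $|m_T-m^*|$, $V_T$ and $|\zeta_T|$ are $O(|\nu|)$. By (5), so is $\bar\epsilon_T$. $\square$

#### Step 4: No Other Limits

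**Lemma 7.** *Let $D>0$. Almost surely:*

*(a) if $x_t$ converges, then $D+m_\infty^2\le\gamma_1$;*

*(b) if $m_\infty\ne0$, then $x_t$ converges.*

**Proof.** In both parts $V_t\to0$ and $v_t\to v:=D+m_\infty^2$. For (b), this uses Lemma 4.

(a) Here $\delta_t\to0$, so $\zeta_t\to0$ by Lemma 5(a). Suppose that $v>\gamma_1$. By Lemma 1, for a large fixed $K$ and all large $t$, we have $\mathbb E_tY_{t+1}^{1/2}\ge1+h$ in both cases of (11). Hence $U_t=X_t^{1/2}$ has drift at least $hU_t$, and conditional variance at most $CU_t^2\le CU_t$.

Since $U_t\ge1/t$, the sums $S_t=\sum_{s<t}U_s$ diverge. By (2),

$$U_t\ge hS_t-O(S_t^{2/3})\to\infty,$$

which contradicts $\zeta_t\to0$.

(b) It suffices to show that $J_t$ is bounded, since then $\delta_t\to0$. Suppose that $J_t\to\infty$. For large $t$,

$$\mathbb E_tu_{t+1}\ge(1+h)u_t-Cu_t^2-Ct^{-2},\qquad\operatorname{Var}_tu_{t+1}\le C(u_t^2+t^{-4}).$$

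For small $u_t$, these bounds follow from Lemma 5(c) and $\mathbb E|1+2vZ|>1$. For other $u_t$, they hold once $C$ is large.

By Lemma 5(a), $\sum_{s<t}u_s^2=O(J_t)$. Multiply the first bound at date $s$ by $s^{-1/3}$, sum over $s$, and apply (2):

$$h\sum_{s<t}s^{-1/3}u_s\le\sum_{s<t}s^{-1/3}(u_{s+1}-u_s)+C\sum_{s<t}s^{-1/3}u_s^2+O(J_t^{2/3})=o(J_t).$$

The first sum on the right is bounded by summation by parts.

Since $|\bar\epsilon_s|\le s^{-1/3}$ eventually, Lemma 5(a) gives $\sum_{s<t}|\delta_s\bar\epsilon_s|=o(J_t)$. By (2) and (4), $N_t=o(J_t)$. As $m_\infty\ne0$, equation (5) yields $|c_t|\to\infty$. Then $|\delta_t|$ is eventually bounded away from zero by Lemma 5(a). This contradicts $V_t\to0$. $\square$

#### Step 5: Volatility

In this step $D>0$. Until the proof of Theorem 1, we work on the event $\{m_\infty=0\}$. There $V_t\le2D/5$ eventually, and $v_t=D-2V_t+o(1)$. For $V\in[0,2D/5]$, define

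$$\lambda(V)=\mathbb E\log\big|1+2(D-2V)(Z-2V)\big| .$$

This continuous function is the expected logarithm of the limiting multiplier in Lemma 5(c).

**Lemma 8.** *If $D\le\gamma_2$, then $V_t\to0$.*

**Proof.** Let $0<V\le2D/5$ and $v=D-2V$. Then $0<v<\gamma_2$ and $0\le4vV\le D^2/2<2$. So $|1-4vV|\le1$, and

$$\lambda(V)\le\mathbb E\log|1+2vZ|<0 .$$

Fix a small $\iota>0$. The quantity $(\mathbb E|1-4vV+2vZ|^p-1)/p$ decreases to $\lambda(V)$ as $p\downarrow0$. By Dini's theorem, it is uniformly negative on $[\iota,2D/5]$ for some $p\in(0,1)$.

Consider large dates with $V_t\ge\iota$. For a small $\rho$ and a large $M$, Lemma 5 gives the following bounds on drifts, each up to $o(1)$.

| Region | Drift of $\min\{\lvert\zeta_t\rvert,\rho\}^p$ | Drift of $\lvert\zeta_t\rvert$ |
|---|---|---|
| $\lvert\zeta_t\rvert\le\rho$ | $\le-h\lvert\zeta_t\rvert^p$ | $\le C\lvert\zeta_t\rvert$ |
| $\rho<\lvert\zeta_t\rvert\le M$ | $\le-h$ | $\le C$ |
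| $\lvert\zeta_t\rvert>M$ | $\le0$ | $\le-h$ |

The first row follows from part (c). In the second, $\zeta^*_{t+1}$ is conditionally normal with bounded mean, and its variance is bounded and bounded away from zero. So $|\zeta_{t+1}|\le\rho/2$ has probability bounded away from zero. In the third, the mean increment of $\zeta_t$ is $-4V_t\delta_t+o(1)$. By part (a), it points toward zero and has size at least $h$. The effect of crossing zero is negligible for large $M$.

For a large constant $B$, the process

$$U_t=B\min\{|\zeta_t|,\rho\}^p+|\zeta_t|$$

therefore has drift at most $-hu_t+o(1)$ at these dates. It is $o(t)$ by Lemma 4, and its conditional variances are bounded. By (3), if $V_j\ge\iota$ throughout $[s,t)$, then $\sum_{j=s}^{t-1}u_j=o(t)$, uniformly in $s$. By Lemma 5(a), $J_t-J_s=o(t)$.

Take the longest such interval ending at $t$, which may be empty. Then $J_s\le\iota t+O(1)$, so $\limsup V_t\le\iota$. $\square$

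**Lemma 9.** *Suppose that $\lambda>0$ on $[0,\bar V]$, where $0<\bar V\le2D/5$. There is a $C$ such that, for each $z\in(0,1)$ and uniformly over intervals $[s,t)$ on which $V_j\le\bar V$,*

$$\#\{j\in[s,t):|\zeta_j|\le z\}\le\frac{C(t-s)}{\log(1/z)}+o(t). \tag{12}$$

*Consequently, $\liminf V_t>0$ if $D>\gamma_2$.*

**Proof.** Let $\ell_t=\max\{0,-\log X_t\}$, so that $\ell_t\le2\log t$. Choose $K$ large and $\rho$ small. At large dates with $V_t\le\bar V$ and $|\zeta_t|\le\rho$, both cases of (11) satisfy $\mathbb E_t\log Y_{t+1}\ge h$ and $\mathbb E_t\log^2Y_{t+1}\le C$. Since $\ell_{t+1}\le|\ell_t-\log Y_{t+1}|$,

$$\mathbb E_t\ell_{t+1}^2\le\ell_t^2-2h\ell_t+C. \tag{13}$$

If instead $|\zeta_t|>\rho$, then $\zeta^*_{t+1}$ has a bounded conditional density. Applying Lemma 5(b) on $\{|\epsilon_{t+1}|\le\sqrt t\}$ gives

$$\mathbb P_t(|\zeta_{t+1}|\le w)\le C(w+t^{-1/2})\qquad\text{for all }w>0 .$$

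Hence $\mathbb E_t\ell_{t+1}^2\le C+Ct^{-1/2}\log^2t$, and (13) holds in this case too, with a larger $C$.

Applying (3) to $\ell_t^2$ gives $\sum_{j=s}^{t-1}\ell_j\le C(t-s)+o(t)$. This implies (12).

If $D>\gamma_2$, then $\lambda(0)>0$, so the hypothesis holds for a small $\bar V$. Choose $z$ with $C/\log(1/z)\le1/2$. By (12) and Lemma 5(a), $J_t-J_s\ge h(t-s)-o(t)$ on the intervals in question. For the longest such interval ending at $t$, we have $J_s\ge\bar V(s-1)$. Therefore $\liminf V_t\ge\min\{h,\bar V\}$. $\square$

**Proof of Theorem 1.** Note that $\bar e_t-e^\circ=m_t$ and $W_t=V_t+m_t^2+o(1)$.

(i) On $\{m_\infty\ne0\}$, the action converges by Lemma 7(b). On $\{m_\infty=0\}$, Lemma 8 gives $V_t\to0$, so $\liminf|\zeta_t|=0$ by Lemma 5(a). The hypothesis of Lemma 6 with $m^*=0$ then holds at infinitely many dates. So the conditional probability that the action converges is at least $1/2$ infinitely often. By Lévy's zero–one law, the action converges almost surely on this event too.

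Lemma 7(a) and Proposition 1 identify the support. By Lemma 3(i), the posterior concentrates on the points $m_\infty\pm\sqrt{\Delta+m_\infty^2}=\phi^\pm(e_\infty)$, and its expected distance from them vanishes. Its mean tends to $e_\infty$, so it converges to $\pi_{e_\infty}$.

(iii) Whenever $D\ge\gamma_1$, the two parts of Lemma 7 force $m_\infty=0$. Lemmas 4 and 9 then give (iii).

(ii) Again $m_\infty=0$, and $V_t\to0$ by Lemma 8. Suppose that $D>\gamma_1$. Then $\liminf|\zeta_t|=0$, but $\zeta_t\not\to0$ by Lemmas 5(a) and 7(a). Also $\zeta_t-\zeta_t^*\to0$.

We claim that $\zeta_t$ has a finite non-zero limit point. Otherwise, for every small $\rho$, infinitely many dates satisfy $|\zeta_t|\le\rho$ and $|\zeta^*_{t+1}|>4$. At large dates with $|\zeta_t|\le\rho$, the variable $\zeta^*_{t+1}$ is conditionally normal, with mean in $[-1,1]$ and variance at most one. Hence

$$\mathbb P_t(2\le|\zeta^*_{t+1}|\le4)\ge\mathbb P_t(|\zeta^*_{t+1}|>4).$$

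By the conditional Borel–Cantelli lemma, adapted events occur infinitely often almost surely on, and only on, the event that their conditional probabilities have an infinite sum. So $2\le|\zeta^*_{t+1}|\le4$ infinitely often, a contradiction.

At dates when $\zeta_t$ is near this limit point, $\zeta^*_{t+1}$ has bounded conditional mean, and its conditional variance is bounded and bounded away from zero. By the same lemma, it visits every rational interval infinitely often. So every real number is a limit point of $c_t$. Finally, Lemma 3(i) gives

$$e_{t+1}=m_t+F_t(R_t,c_t)=\sqrt\Delta\tanh(c_t\sqrt\Delta)+o(1).$$

The limit points of $e_t$ therefore form the interval $[-\sqrt\Delta,\sqrt\Delta]$. $\square$

#### Step 6: Losses

**Proof of Proposition 2.** In the original units, $\bar e_t\to e^\circ$ implies

$$\mathcal L_t=\frac1{4k}+W_t+o(1). \tag{14}$$

The upper bound follows from Theorem 1, since $1/(4k)+D/3=\Delta/3+1/(6k)$ and $1/(4k)<\Delta$.

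In normalized units, $\sigma\to0$ means that $D\to\infty$ with $b^2/D$ fixed. For the rest of this proof, $h$ and $C$ depend only on that ratio. For large $D$,

$$\lambda\ge\log(2D/5)+\mathbb E\log|Z|>0\quad\text{on }[0,2D/5],$$

so (12) applies from some date on.

Eventually $b^2+D/5\le R_t\le b^2+2D$. Hence $R_t/D$ is bounded and bounded away from zero, and $\sqrt D\,c^0(R_t)$ is bounded. Let $s_t=\sqrt D\,|\zeta_t|$. From $\delta_t=b+f_0(R_t,c_t)+o(1)$ and the definition of $P_t$, we obtain for large $t$

$$|\delta_t|\ge h\sqrt D\min\{s_t,1\}-o(1),\qquad P_t\le CDe^{-hs_t}. \tag{15}$$

Fix $0<z<1\le M$, and let

$$U_t=\log\min\{\max\{s_t,z\},3M\}.$$

If $s_t<z$, the drift of $U_t$ is non-negative. Otherwise put $\bar s=\min\{s_t,3M\}$. By (15), for large $t$ the variable $\sqrt D\,\zeta^*_{t+1}$ is conditionally normal with standard deviation at least $hD\bar s/(3M)$. The absolute value of a normal variable is stochastically smallest when its mean is zero. So, up to $o(1)$, the drift of $U_t$ is at least

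$$\mathbb E\log\min\Big\{\frac{hD|Z|}{3M},\frac{3M}{\bar s}\Big\}\ge\mathbf 1\{s_t\le M\}-\beta,\qquad\text{where }\beta=\mathbb E\log^+\frac{9M}{hD|Z|}.$$

By (3), the dates with $z\le s_t\le M$ have upper density at most $\beta$. Letting $z\to0$ and using (12), the same holds for the dates with $s_t\le M$.

Since $V_t\not\to0$, formula (7) applies. Together with (15), it gives

$$\liminf_{t\to\infty}V_t\ge\frac D3-\limsup_{t\to\infty}\frac1t\sum_{t_0\le j<t}P_j\ge D\Big(\frac13-C\beta-Ce^{-hM}\Big).$$

Choose $M$ large, and then $D$ large enough that $\beta$ is small. Returning to the original units and using (14) proves the claim. $\square$

**Proof of Proposition 3.** We use the original units. If $\gamma_1\sigma\le D\le\gamma_2\sigma$, then $\mathcal L_t\to1/(4k)$ by Theorem 1 and (14). If $D>\gamma_2\sigma$, then $\liminf\mathcal L_t>1/(4k)$ for the same reason.

Now let $D<\gamma_1\sigma$, which includes all $D\le0$. By Proposition 1, for every neighborhood of $e^\circ-\sqrt{(\gamma_1\sigma-D)/k}$, the action converges to a point in that neighborhood with positive probability. The worst-case long-run loss is therefore at least

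$$\Big(\frac1{\sqrt{4k}}+\sqrt{\gamma_1\sigma-D}\Big)^2>\frac1{4k}.$$

For $\Delta=0$ we have $D<0$, and this expression exceeds $\gamma_1\sigma$. $\square$
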